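# A Short Proof that the Adjoint Schrödinger Bridge Sampler Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adjoint Schrödinger Bridge Sampler (ASBS) of Liu et al. (2025) learns a diffusion sampler by alternating two regressions. Its main guarantee is that the learned drifts converge to the Schrödinger bridge drift. The published proof uses time reversal and Itô calculus, and it imports both the optimality of Adjoint Matching and the convergence of Iterative Proportional Fitting. We give a short proof that imports neither. An integration by parts identifies each stage, and a comparison with a second run, started from clipped potentials, gives convergence. The drifts converge in mean square for every source distribution and every $C^1$ energy for which the bridge has finite cost. We also settle what "critical point" must mean in the theorem: the learned process must be reciprocal, as it is in the original proof. A Gaussian example shows that stationarity of the loss alone is not enough.

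## 1 Introduction

Many problems in statistics and chemistry call for samples from a density

$$\nu(x)=e^{-E(x)},\qquad x\in\mathbb R^d, \tag{1}$$

whose energy $E$ is known up to an additive constant. Diffusion samplers learn a control $u$ so that

$$dX_t=[f_t(X_t)+\sigma_tu_t(X_t)]\,dt+\sigma_t\,dW_t,\qquad X_0\sim\mu, \tag{2}$$

ends with law $\nu$. Write $p^u$ for the law of the path and $p^{\rm base}$ for its law when $u=0$. The Schrödinger bridge (SB) is the cheapest such control:

$$u^\star=\arg\min_u\big\{\mathrm{KL}(p^u\|p^{\rm base}):\ p^u_1=\nu\big\}. \tag{3}$$

ASBS approaches (3) by alternating Adjoint Matching (AM) and Corrector Matching (CM). Theorem 3.2 of Liu et al. (2025) states that its iterates satisfy $u^{(k)}\to u^\star$ if every stage reaches its critical point.

Their proof has three layers. It cites Havens et al. (2025) to identify the outcome of AM with an optimal control. It then uses backward SDEs, the Fokker–Planck equation and Itô's formula to recognize the stages as Iterative Proportional Fitting (IPF). Finally, it cites De Bortoli et al. (2021) for the convergence of IPF. On unbounded spaces this last step is itself a substantial theorem (Table 1).

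**Table 1.** Convergence arguments, specialized to a Brownian base where applicable.

| Argument | Treats | Main tools | Assumption |
|---|---|---|---|
| Liu et al. (2025) | ASBS | Time reversal, Itô calculus, cited AM and IPF theorems | Those of the cited theorems |
| Nutz and Wiesel (2023) | IPF | Compactness of potentials | Sub-Gaussian marginals |
| Brannan and Gerolin (2027) | IPF | Weak compactness, uniform integrability | Finite second moments |
| Wang (2026) | IPF | Second run, graph decomposition | Finite state space |
| **This paper** | ASBS and IPF | Integration by parts, second run, clipping | (3) has finite value |

Our contributions are the following.

- We reduce ASBS to IPF directly from the regression identities, with no backward SDE, Fokker–Planck equation or optimality theorem for AM.
- We prove that IPF converges in relative entropy in three short steps, with no compactness argument and no moment condition.
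- We show that the theorem becomes false if "critical point" is weakened to bare stationarity.

## 2 Preliminary

**Setting.** The source $\mu$ is any probability measure on $\mathbb R^d$, the energy $E$ is $C^1$, and $\sigma$ is continuous and positive on $[0,1]$. ASBS is defined with $f=0$. Since Liu et al. state their theory for a general base drift, we also allow smooth $f$ with bounded spatial derivatives, taking $\sigma$ smooth in that case. We write $K_t(x,y)$ for the base density of $X_t=y$ given $X_0=x$. Appendix A lists the two standard facts about the base process that we use.

A *control* is a measurable field $u$ for which (2) has a Markov weak solution with $p^u\ll p^{\rm base}$. If $p^u$ and $p^v$ are both equivalent to $p^{\rm base}$, Girsanov's theorem gives

$$\mathrm{KL}(p^u\|p^v)=\tfrac12\,\mathbb E_{p^u}\int_0^1|u_t-v_t|^2(X_t)\,dt. \tag{4}$$

**Schrödinger bridge.** If (3) has finite value, its minimizer $p^\star=p^{u^\star}$ is unique and has the form

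$$p^\star=\frac{\varphi_1(X_1)}{\varphi_0(X_0)}\,p^{\rm base} \tag{5}$$

with measurable $\varphi_0,\varphi_1:\mathbb R^d\to(0,\infty)$ (Léonard, 2014; Nutz, 2022, Section 2). This is the classical Schrödinger system, which Liu et al. also take as their description of $u^\star$.

**Iterative Proportional Fitting.** For a path law $p$ equivalent to $p^{\rm base}$, let $T_0$ and $T_1$ reset one endpoint marginal:

$$T_0p=\frac{d\mu}{dp_0}(X_0)\,p,\qquad T_1p=\frac{d\nu}{dp_1}(X_1)\,p.$$

IPF iterates $T_0T_1$. The chain rule for relative entropy reads

$$\mathrm{KL}(p^\star\|p)=\mathrm{KL}(p^\star\|T_0p)+\mathrm{KL}(\mu\|p_0)=\mathrm{KL}(p^\star\|T_1p)+\mathrm{KL}(\nu\|p_1). \tag{6}$$

## 3 Global Convergence of ASBS

### 3.1 The Matching Objectives and Their Critical Points

Let $\Pi(p)$ be the *reciprocal projection* of $p$: draw $(X_0,X_1)$ from $p$ and join them by a bridge of the base process.

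ASBS starts from the corrector $h^{(0)}=0$. At stage $k\ge1$ it forms the adjoint

$$a_1=(\nabla E+h^{(k-1)})(X_1),\qquad \dot a_t=-\nabla f_t(X_t)^\top a_t,$$

which is constant in time when $f=0$. AM obtains $u=u^{(k)}$ by regressing $u_t(X_t)$ on $-\sigma_ta_t$ under $\Pi(p^u)$, with no gradient taken through the sampling law. CM then obtains $h=h^{(k)}$ by regressing $h(X_1)$ on $\nabla_y\log K_1(X_0,X_1)$ under $p^u$. The two squared losses are stationary when

$$u_t(X_t)=-\sigma_t\,\mathbb E_{\Pi(p^u)}[a_t\mid X_t]\quad\text{for a.e. }t, \tag{AM}$$

$$h(X_1)=\mathbb E_{p^u}[\nabla_y\log K_1(X_0,X_1)\mid X_1]. \tag{CM}$$

Here the targets are understood to be integrable and correctors to be continuous.

We say that the stage *reaches its critical point* if (AM) and (CM) hold and

$$\Pi(p^u)=p^u. \tag{R}$$

This is the notion on which the original theorem rests. The result it invokes (Havens et al., 2025, Section 3.3) concerns a control fixed by both the regression and the reciprocal projection. Accordingly, the proofs of Liu et al. take $u^{(k)}$ to be the optimal control for the stage's terminal cost. That control satisfies (R), because its density with respect to $p^{\rm base}$ depends only on $(X_0,X_1)$. Our hypothesis therefore asks no more than theirs, and we do not assume optimality.

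### 3.2 Main Result

**Theorem 3.1 (Global convergence).** *Suppose that (3) has finite value and that every stage of ASBS reaches its critical point. Then*

$$\tfrac12\,\mathbb E_{p^\star}\int_0^1|u^{(k)}_t-u_t^\star|^2(X_t)\,dt=\mathrm{KL}(p^\star\|p^{u^{(k)}})\ \downarrow\ 0.$$

*If $f=0$, the continuous versions of the controls also satisfy $u^{(k)}\to u^\star$ uniformly on compact subsets of $(0,1)\times\mathbb R^d$.*

One might hope that (R) follows from (AM). It does not, and no proof can dispense with it.

**Proposition 3.2 (Stationarity alone is insufficient).** *For $d=2$, $f=0$ and $\sigma=1$, there are centered isotropic Gaussians $\mu,\nu$ and a run of ASBS from $h^{(0)}=0$ that satisfies (AM) and (CM) at every stage, but in which $u^{(k)}$ converges to $u^\star$ neither in mean square nor pointwise.*

The controls in this example rotate the plane. The construction is in Appendix B.2 and plays no part in the proof of Theorem 3.1.

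## 4 Theoretical Analysis

Write $p^{(k)}=p^{u^{(k)}}$ and assume the hypotheses of Theorem 3.1. Three short lemmas, proved in Appendix B.1, describe the iterates. The first comes from letting $t\uparrow1$ in (AM).

**Lemma 4.1 (AM tilts the base law).** *If $\nabla E+h^{(k-1)}=\nabla g$ with $g\in C^1$, then $p^{(k)}=\alpha(X_0)e^{-g(X_1)}p^{\rm base}$ for a positive function $\alpha$.*

The second is Bayes' rule.

**Lemma 4.2 (CM updates the tilt).** *If $p^{(k)}$ has this form, then $\nabla E+h^{(k)}=\nabla\tilde g$, where $\tilde g$ is a $C^1$ version of $g+\log(p_1^{(k)}/\nu)$.*

Starting from $g=E$, the two lemmas apply at every stage. They show that $p^{(k+1)}$ equals $T_1p^{(k)}$ times a function of $X_0$. Since its initial law is $\mu$,

$$p^{(k+1)}=T_0T_1p^{(k)}. \tag{7}$$

The third lemma checks the initialization $h^{(0)}=0$.

**Lemma 4.3 (The first error is finite).** $\mathrm{KL}(p^\star\|p^{(1)})<\infty$.

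It remains to show that (7) converges. We compare it with a second run that starts close to $p^\star$ in entropy and has bounded log-density with respect to $p^{(1)}$. Steps 2 and 3 below are the comparison that Wang (2026, Lemma 3.3) made for finite matrices. Step 1 supplies the starting point needed on a general space.

**Proof of Theorem 3.1.** Put $e_k=\mathrm{KL}(p^\star\|p^{(k)})$. By Lemma 4.3, (6) and (7), the $e_k$ are finite and nonincreasing, and

$$\mathrm{KL}(\nu\|p_1^{(k)})\le e_k-e_{k+1}\longrightarrow0. \tag{8}$$

*Step 1: clip the potentials.* By (5) and Lemma 4.1,

$$L:=\log\frac{dp^\star}{dp^{(1)}}=A(X_0)-B(X_1)$$

for real-valued functions $A,B$. Define $L_M$ by clipping both $A$ and $B$ to $[-M,M]$. Clipping is nondecreasing and 1-Lipschitz, so $L_M$ lies between $0$ and $L$. Hence

$$|L_M|\le|L|\in L^1(p^\star),\qquad e^{L_M}\le1+e^L\in L^1(p^{(1)}).$$

Let $q$ be the probability law proportional to $e^{L_M}p^{(1)}$. Dominated convergence gives

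$$\delta_M:=\mathrm{KL}(p^\star\|q)=\mathbb E_{p^\star}[L-L_M]+\log\mathbb E_{p^{(1)}}e^{L_M}\longrightarrow0\qquad(M\to\infty).$$

*Step 2: run IPF from $q$.* Fix $M$, and set $q^{(1)}=T_0q$ and $q^{(k+1)}=T_0T_1q^{(k)}$. By (6), $\mathrm{KL}(p^\star\|q^{(k)})\le\delta_M$ for all $k$.

If two laws satisfy $dp'/dp=e^{r(X_0)+s(X_1)}$ with $|s|\le M$, then

$$\frac{dT_0p'}{dT_0p}=\frac{e^{s(X_1)}}{\mathbb E_p[e^{s(X_1)}\mid X_0]}.$$

Thus $T_0$ keeps $s$ and replaces $r$ by a function bounded by $M$. The same holds for $T_1$ with the roles of $r$ and $s$ exchanged. Since $T_0p^{(1)}=p^{(1)}$, induction gives

$$\ell_k:=\log\frac{dq^{(k)}}{dp^{(k)}}=r_k(X_0)+s_k(X_1),\qquad|r_k|,|s_k|\le M.$$

*Step 3: compare the runs.* Jensen's inequality gives $\mathbb E_{p^{(k)}}\ell_k\le0$. Also, $p^\star$ and $p^{(k)}$ have the same initial law. Therefore

$$e_k-\delta_M\le\mathbb E_{p^\star}\ell_k\le\mathbb E_{p^\star}\ell_k-\mathbb E_{p^{(k)}}\ell_k=\int s_k\,d(\nu-p_1^{(k)})\le M\sqrt{2(e_k-e_{k+1})},$$

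where the last step is Pinsker's inequality with (8). Letting $k\to\infty$ and then $M\to\infty$ gives $e_k\to0$. By (4), this is the mean-square convergence of the controls.

The locally uniform convergence for $f=0$ follows by Gaussian smoothing (Appendix B.1). ∎

## 5 Related Works

**Adjoint-based samplers.** AM is due to Domingo-Enrich et al. (2025), and its reciprocal form to Havens et al. (2025). The convergence theorem and the observation that ASBS performs IPF belong to Liu et al. (2025). Guo et al. (2026) carry their backward-process argument to discrete spaces, and Blessing et al. (2026) study (AM) as a fixed-point iteration. Lemma 4.1 is a converse to the target score identity (De Bortoli et al., 2024). Lemma 4.2 is the denoising score identity (Vincent, 2011), which Liu et al. also use.

**Convergence of IPF.** The telescoping bound (8) is classical (Csiszár, 1975; Rüschendorf, 1995), but it controls only the marginals. Nutz and Wiesel (2023) obtain convergence of the couplings by compactness under exponential moments. Brannan and Gerolin (2027) obtain convergence in relative entropy for integrable costs, using weak compactness and order comparisons between sequences.

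**Closest argument.** The comparison of two runs is due to Wang (2026), building on Dvurechensky et al. (2018) and the classical nonexpansiveness of IPF. Wang starts the second run from approximate minimizers built from a decomposition of a finite graph, and obtains explicit rates. Clipping two potentials at a common level is a familiar device in transport duality (see Nutz, 2022). Our observation is that combining these two ideas proves convergence on $\mathbb R^d$ under finite entropy alone.

## 6 Conclusion and Limitation

The convergence of ASBS follows from an integration by parts, Bayes' rule, and a comparison of two IPF runs. Like the original theorem, ours concerns exactly solved stages, and it does not show that training finds them. Proposition 3.2 shows that this is a real issue, since the reciprocal AM loss has spurious stationary points even for Gaussians. We do not know whether they can attract the training dynamics. We also give no explicit rate and do not treat energies with singularities.

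## A Additional Preliminary

Let $\mathbb E_x$ denote expectation for the base process started at $x$.

**Transition density.** The kernel $K_t(x,y)$ is positive, continuous in $(t,y)\in(0,1]\times\mathbb R^d$, and $C^1$ in $y$. For some constants $C,c>0$,

$$K_1(x,y)\le Ce^{-c|y-m(x)|^2}, \tag{9}$$

where $m$ is the time-one flow of $f$ (Delarue and Menozzi, 2010). For $f=0$ the kernel is Gaussian, $m(x)=x$, and these properties are immediate.

**Doob transform.** Let $\beta\ge0$ satisfy $\mathbb E_x\beta(X_1)=1$. For $0<t<1$, the function $\beta_t(y)=\mathbb E_x[\beta(X_1)\mid X_t=y]$ is positive and $C^1$ in $y$. The base process from $x$, reweighted by $\beta(X_1)$, solves (2) with control $\sigma_t\nabla\log\beta_t$.

## B Proofs

### B.1 Remaining Steps for Theorem 3.1

**Proof of Lemma 4.1.** By (R), $p^{(k)}=w(X_0,X_1)p^{\rm base}$ for some $w\ge0$. Fix $x$ outside a $\mu$-null set and put $\beta=w(x,\cdot)$. Then $\mathbb E_x\beta(X_1)=1$, and $\mathbb E_x[\beta(X_1)|\nabla g(X_1)|]<\infty$ because the AM target is integrable.

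Conditioned on $X_0=x$, the law $p^{(k)}$ is a Doob transform. Hence $u^{(k)}_t=\sigma_t\nabla\log\beta_t$ almost everywhere.

By (R), the expectation in (AM) is taken under $p^{(k)}$. This law is Markov and $a_t$ depends only on the path after time $t$, so (AM) remains true after conditioning on $X_0=x$. Bayes' rule turns it into

$$\nabla\beta_t(y)=-\mathbb E_x[\beta(X_1)a_t\mid X_t=y]\qquad\text{for a.e. }(t,y).$$

Multiply by $\chi\in C_c^\infty(\mathbb R^d)$ and integrate by parts in $y$. For almost every $t$,

$$\mathbb E_x\Big[\beta(X_1)\frac{\nabla\chi(X_t)}{K_t(x,X_t)}\Big]=\mathbb E_x\Big[\beta(X_1)\,a_t\,\frac{\chi(X_t)}{K_t(x,X_t)}\Big].$$

Let $t\uparrow1$ along such times. The factor $1/K_t(x,y)$ is bounded on $[\frac12,1]\times\operatorname{supp}\chi$, and $|a_t|\le e^{\|\nabla f\|_\infty}|\nabla g(X_1)|$. Dominated convergence gives

$$\int\beta\,\nabla\chi\,dy=\int\beta\,\chi\,\nabla g\,dy.$$

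Thus $\nabla\beta=-\beta\nabla g$ weakly, and $\beta e^{g}$ has zero weak gradient. It is therefore almost everywhere equal to a constant $\alpha(x)$, which is positive because $\mathbb E_x\beta(X_1)=1$. ∎

**Proof of Lemma 4.2.** We have $p_1^{(k)}=e^{-g}\psi$, where $\psi(y)=\int K_1(x,y)\alpha(x)\,\mu(dx)$. By Bayes' rule, (CM) says

$$h^{(k)}(y)\,\psi(y)=\int\nabla_yK_1(x,y)\,\alpha(x)\,\mu(dx)\qquad\text{for a.e. }y.$$

Integrability of the CM target means $\iint|\nabla_yK_1|\,\alpha(x)e^{-g(y)}\,\mu(dx)\,dy<\infty$. Since $g$ is locally bounded, Fubini's theorem shows that the right side above is the weak gradient of $\psi$.

The function $\psi$ is positive and lower semicontinuous, hence locally bounded away from zero. So $h^{(k)}$ is the weak gradient of $\log\psi$, and continuity of $h^{(k)}$ gives $\log\psi$ a $C^1$ version. Finally, $E+\log\psi=g+\log(p^{(k)}_1/\nu)$. ∎

**Proof of Lemma 4.3.** Lemma 4.1 with $g=E$ gives

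$$p^{(1)}=\frac{\nu(X_1)}{N(X_0)}\,p^{\rm base},\qquad N(x)=\int K_1(x,z)\nu(z)\,dz.$$

Since $\mathrm{KL}(p^\star\|p^{\rm base})<\infty$, it suffices to bound $\log(N(X_0)/\nu(X_1))$ above by a $p^\star$-integrable variable.

Put $D=|X_1-m(X_0)|^2$. From (9) and $|z-m(X_0)|^2\ge\frac12|z-X_1|^2-D$ we get

$$N(X_0)\le e^{cD}\rho(X_1),\qquad\rho:=\nu*Ce^{-c|\cdot|^2/2}\in L^1(\mathbb R^d).$$

Hence $\log(N(X_0)/\nu(X_1))\le cD+(\rho/\nu)(X_1)$. The second term has $p^\star$-mean $\int\rho<\infty$. For the first, the entropy inequality and (9) give

$$\tfrac c2\,\mathbb E_{p^\star}D\le\mathrm{KL}(p^\star\|p^{\rm base})+\log\mathbb E_{p^{\rm base}}e^{cD/2}<\infty.\qquad∎$$

**Locally uniform convergence for $f=0$.** Given $X_0=x$, let $\beta^{(k)}(X_1)$ and $\beta^\star(X_1)$ be the densities of $p^{(k)}$ and $p^\star$ with respect to the base law. By Pinsker's inequality, $p^{(k)}\to p^\star$ in total variation. So every subsequence has a further subsequence along which $\beta^{(k)}\to\beta^\star$ in $L^1(K_1(x,y)\,dy)$ for $\mu$-almost every $x$. Fix such an $x$.

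For $(t,z)$ in a compact subset of $(0,1)\times\mathbb R^d$, the Gaussian kernel $p^{\rm base}_{1|t}(y\mid z)$ has strictly smaller variance than $K_1$. It and its $z$-gradient are therefore bounded by a constant times $K_1(x,y)$. Thus $\beta_t^{(k)}$ and $\nabla\beta_t^{(k)}$ converge uniformly on that set. Since $\beta_t^\star>0$, the controls $u^{(k)}_t=\sigma_t\nabla\log\beta^{(k)}_t$ converge uniformly there to $u^\star_t$. The original subsequence was arbitrary, so the whole sequence converges. ∎

### B.2 Proof of Proposition 3.2

Identify $\mathbb R^2$ with $\mathbb C$. Take $\mu=\mathcal N(0,\varepsilon^{-1}I)$ and $\nu=\mathcal N(0,\lambda^{-1}I)$, with $\lambda$ and $\varepsilon$ chosen below. The independent coupling shows that (3) has finite value.

**Linear stages.** Let the current corrector be $\eta x$ and try $u_t(x)=\omega_tx$, with $\eta,\omega_t\in\mathbb C$. Then $X_1=bX_0+\sqrt v\,\xi$, where $\xi$ is an independent standard planar Gaussian and

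$$b=\exp\int_0^1\omega_t\,dt,\qquad v=\int_0^1\exp\Big(2\operatorname{Re}\int_t^1\omega_s\,ds\Big)dt. \tag{10}$$

Put $b_t=1-t+tb$. Under $\Pi(p^u)$ we have $X_t=b_tX_0+t\sqrt v\,\xi+\sqrt{t(1-t)}\,\xi'$, with $\xi'$ another independent standard Gaussian. Gaussian conditioning shows that (AM) holds if

$$\omega_t=-(\lambda+\eta)\,\frac{b\,\overline{b_t}+\varepsilon tv}{|b_t|^2+\varepsilon\,(t^2v+t(1-t))}. \tag{11}$$

The CM target is $X_0-X_1$, so the next corrector is $\eta'x$ with

$$\eta'=\frac{\bar b}{|b|^2+\varepsilon v}-1,\qquad|\eta'|\le1+|b|^{-1}. \tag{12}$$

**Choice of a disc.** Write $b=e^z$ with $0<\operatorname{Im}z<\pi$, so that $b_t\neq0$. At $\varepsilon=0$, formula (11) gives

$$\int_0^1\omega_t\,dt=-(\lambda+\eta)J(z),\qquad J(z):=\frac z{1-e^{-z}}.$$

The real part of $J(-1+i\theta)$ has the sign of $e(\cos\theta+\theta\sin\theta)-1$. This is positive at $\theta=\pi/2$ and negative at $\theta=\pi$. Hence $J(z_0)$ is purely imaginary and nonzero for some $z_0=-1+i\theta$ with $\pi/2<\theta<\pi$.

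The derivative $J'$ vanishes only where $e^z=1+z$. Since $|e^{z_0}|<1<|1+z_0|$, we have $J'(z_0)\ne0$. Choose a closed disc $\Delta$ about $z_0$, of radius at most $1$ and inside the strip $0<\operatorname{Im}z<\pi$, on which $J$ is injective. Its image contains a closed disc of some radius $r>0$ about $J(z_0)$.

**Solving a stage.** Fix $\lambda>0$ with $\lambda J(z_0)\in2\pi i\mathbb Z$, large enough that

$$|z+\eta J(z)|\le\lambda r/2\qquad\text{for all }z\in\Delta,\ |\eta|\le9.$$

Given $(z,v)$, define $\omega$ by (11) with $b=e^z$. Let $V(z,v)$ be the right side of the second equation in (10), and let

$$\Phi(z,v)=J(z_0)+J(z)+\lambda^{-1}\Big(\int_0^1\omega_t\,dt-z\Big).$$

At $\varepsilon=0$ neither function depends on $v$, and $|\Phi-J(z_0)|=|z+\eta J(z)|/\lambda\le r/2$. Also $0<V\le V_0$ for a constant $V_0$, uniformly over $z\in\Delta$ and $|\eta|\le9$.

By uniform continuity we can fix $\varepsilon>0$ such that, for every $|\eta|\le9$, the map $(J^{-1}\circ\Phi,V)$ sends $\Delta\times[0,V_0+1]$ continuously into itself. Brouwer's theorem gives a fixed point. There $v=V(z,v)$ and

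$$\int_0^1\omega_t\,dt=z-\lambda J(z_0)\in\Delta+2\pi i\mathbb Z, \tag{13}$$

so (10) and (11) both hold. By (12), $|\eta'|\le1+e^2<9$. Starting from $\eta=0$, we can therefore repeat the construction at every stage.

**Failure of convergence.** The SB problem is invariant under all reflections through the origin. By uniqueness, $u_t^\star(x)$ is a real multiple of $x$, and so

$$|u_t^{(k)}(x)-u_t^\star(x)|\ge|\operatorname{Im}\omega_t^{(k)}|\,|x|.$$

By (13), $\int_0^1|\operatorname{Im}\omega^{(k)}_t|\,dt$ is bounded away from zero. Since $\min_t\mathbb E_{p^\star}|X_t|^2>0$, mean-square convergence fails. The $\omega^{(k)}$ are uniformly bounded, so bounded convergence rules out pointwise convergence as well. ∎
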